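# A Nearly Quadratic Oracle Lower Bound for Sampling and Planning in Measure-Preserving Bilipschitz Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling and planning with a chord oracle in images of the Euclidean ball under measure-preserving maps of bilipschitz distortion $K$. These are the non-convex spaces in which Abbasi-Yadkori, Bartlett, Gabillon and Malek analyzed Hit-and-Run, taken without their curvature and inscribed-ball conditions. For every large $K$, in a dimension polylogarithmic in $K$, we show that every randomized algorithm needs $K^2/\mathrm{polylog}(K)$ queries to sample with constant accuracy or to reach a goal of constant volume, even from a warm start. Lazy Hit-and-Run does both with $O(n^3K^2)$ queries in dimension $n$. Thus, up to factors polynomial in the dimension, no algorithm improves on its dependence on the distortion.

## 1 Introduction

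Hit-and-Run (Smith, 1984) is a standard way to explore a high-dimensional set. It draws a random line through the current point and moves to a uniform point of the resulting chord. In convex bodies it mixes in polynomial time (Lovász, 1999; Lovász and Vempala, 2006; Kook and Vempala, 2026). Abbasi-Yadkori et al. (2016) proposed it for non-convex spaces $\Sigma=g(\Omega)$, where $\Omega$ is a ball, $g$ preserves measure, $g$ is $L_\Sigma$-Lipschitz, and $g^{-1}$ is $L_\Omega$-Lipschitz. Their mixing bound is polynomial in the dimension, the two Lipschitz constants, and a curvature parameter. We ask how far the dependence on the *distortion* $K=L_\Sigma L_\Omega$ can be improved, by this algorithm or any other.

Two problems are at stake. In the *sampling problem*, an algorithm receives a starting point and must output a nearly uniform point of $\Sigma$. In the *planning problem*, it must output a polygonal path in $\Sigma$ from the starting point to a goal region $\mathcal G$.

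A random walk takes about $K^2$ steps to cross a corridor of aspect ratio $K$. Lovász and Vempala (2006) use a cylinder in this way to bound Hit-and-Run from below. Such examples say little about other algorithms. A convex body can be rounded at a cost logarithmic in $K$ (Grötschel et al., 1988), and a winding corridor can be crossed in about $K$ steps by never turning back. On a known graph, adding momentum reduces the mixing time to roughly the inverse conductance (Chen et al., 1999). Since $\Sigma$ is only a deformed ball, one might expect a linear dependence on $K$ to be achievable.

Our main contribution is to show that it is not. We construct spaces of polylogarithmic dimension in which every algorithm needs $K^2/\mathrm{polylog}(K)$ chord queries, for both problems. A standard conductance argument shows that Hit-and-Run matches this bound.

The closest lower bound is due to Zhou and Suzuki (2026), who rule out square-root acceleration for smooth densities under a log-Sobolev inequality. Their instances hide mass behind a bottleneck, and the cost is that of finding it. In our spaces, bottlenecks are no narrower than about $1/K$, so a different mechanism is needed. Vempala (2026) proves a lower bound nearly quadratic in the dimension for convex bodies with a membership oracle. On the positive side, Vempala and Wibisono (2026) sample non-convex bodies under a Poincaré inequality and a volume growth condition. We know of no earlier lower bound for bilipschitz balls that is superlinear in $K$ and applies to all algorithms.

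Our space is a chain of about $K$ rooms, with many identical wires between neighboring rooms. A random permutation hides which wires lead forward, so that following wires amounts to a random walk. This idea, and the use of random names for locations, comes from lower bounds for black-box graphs (Childs et al., 2003).

The difficulty is that a ball has no loops. The loops formed by the wires must be filled, and the filling reveals the direction. We deal with this in two steps. First, we make the filling so light that finding it costs about $K$ queries, while keeping the distortion near $K$. Second, we build the rooms from spheres with no landmarks, so that an algorithm cannot recognize a room when it enters through a new wire. Each discovery of the filling is then worth only a constant number of rooms.

### 1.1 Notation

We write $B^k$ for the closed unit ball of $\mathbb R^k$ and $B(q,\rho)$ for the ball with center $q$ and radius $\rho$. The uniform distribution on $\Sigma$ is $\sigma$, and $d_{tv}$ is total variation distance. A distribution $\sigma_0$ is *$M$-warm* if $\sigma_0\le M\sigma$. We write $u_+=\max(u,0)$.

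The construction depends on a large integer $j$. The symbol $\mathrm{poly}$ denotes a quantity at most $j^{O(1)}$, and $o(1)$ refers to $j\to\infty$. A bijection is *tame* if it and its inverse are poly-Lipschitz.

## 2 Sampling from Bilipschitz Balls

We use the first two assumptions of Abbasi-Yadkori et al. (2016).

**Assumption 1 (Chord Oracle).** A query consists of any point $u\in\mathbb R^n$ and a line through it. The answer is the connected component of $u$ in the intersection of the line with $\Sigma$. It is empty if $u\notin\Sigma$.

**Assumption 2 (Bilipschitz Ball).** $\Sigma=g(\Omega)$, where $\Omega\subset\mathbb R^n$ is a ball of volume one and $g$ is a measure-preserving map with
$$|x-y|/L_\Omega\le |g(x)-g(y)|\le L_\Sigma|x-y|.$$
The algorithm knows $n$, $L_\Sigma$ and $L_\Omega$, but not $g$.

Neither of our bounds uses their inscribed unit ball or their curvature assumption. The latter bounds curvature times perimeter over all planar sections, and for $n\ge3$ it leaves no smooth non-convex examples. Indeed, near a saddle point of $\partial\Sigma$, sections parallel to a suitable tangent plane have unbounded curvature and length bounded below. A smooth closed connected hypersurface without saddle points is convex (Sacksteder, 1960).

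Section 3 is devoted to the following theorem.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $K=L_\Sigma L_\Omega$ is sufficiently large and $\min(L_\Sigma,L_\Omega)\ge\log^CK$. Then there are a dimension $n\le\log^CK$ and a random triple $(\Sigma,\sigma_0,\mathcal G)$ such that:*

1. *$\Sigma\subset\mathbb R^n$ satisfies Assumption 2, $\sigma_0$ is $6$-warm, and $\mathcal G\subset\Sigma$ has volume at least $0.4$.*
2. *If a randomized algorithm receives one point drawn from $\sigma_0$ and makes at most $K^2/\log^CK$ chord queries, then with probability at least $0.9$ neither its output nor any returned chord meets $\mathcal G$.*

*In particular, for each such algorithm there is an instance on which its output has total variation distance at least $0.3$ from $\sigma$.*

For comparison we record an upper bound. Its proof, in Appendix A, is standard and does not optimize the dependence on $n$, $M$ or $\epsilon$. The *lazy* walk stays in place with probability $1/2$.

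**Proposition 4.** *Under Assumption 2, lazy Hit-and-Run from an $M$-warm start satisfies $d_{tv}(\sigma_t,\sigma)\le\epsilon$ after $t=O\big(n^3K^2(M/\epsilon)^2\log(2M/\epsilon)\big)$ steps.*

Consider a guarantee of $n^{O(1)}L_\Sigma^\alpha L_\Omega^\beta$ queries for accuracy $1/4$ from $6$-warm starts under Assumptions 1 and 2. Theorem 3 forces $\alpha\ge2$ and $\beta\ge2$, and Hit-and-Run attains both values.

## 3 Analysis

We build a weighted chain of rooms in Section 3.1 and embed it randomly in Euclidean space in Section 3.2. Section 3.3 proves a lower bound for a discrete game, and Section 3.4 reduces oracle queries to that game. Section 3.5 completes the proof.

### 3.1 A Chain of Rooms

Set
$$T=j^j,\qquad b=j^2,\qquad m=2b-1,\qquad \lambda=j^{-6}.$$
Let $\mathbb S$ be the unit sphere of $\mathbb C^b$, which has dimension $m$. Let $Y=B^j$, and let $\mathcal Z=\mathbb S^m\times Y^m$ be the product of $m$ copies of each. We write its points as $z=(x,y)$. After small caps are removed from the spheres, this product can be obtained from a ball.

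**Lemma 5.** *Let each $\mathbb S_i$ be $\mathbb S$ minus an open cap of angular radius $\pi/4$, and let $2\le n'\le\mathrm{poly}$. If $k$ is a sufficiently large fixed power of $j$, then*
$$[0,1]^2\times\prod_{i=1}^m\mathbb S_i\times Y^m\times B^{n'}\times(B^{m-1})^m\times B^k$$
*is the image of a unit ball under a tame map with constant Jacobian.*

The three lemmas of this subsection are proved in Appendix A. We work with whole spheres until Section 3.5.

Let $\theta_i=\arcsin(\operatorname{Re}x_{i,1})$ be the latitude of $x_i$. Put $y_*=(1-1/j)e_1$ and
$$r_i=\inf\{r>0: y_i\in y_*+r(Y-y_*)\}\in[0,1].$$
The *patch* is the subset of $Y$ where this quantity is at most $1/j+1/j^2$. It is a ball of that radius near $\partial Y$. Let $\varphi(r)=\min\{1,j^2(r-1/j)_+\}$ and
$$h(x,y)=\max_i\,\min\{1,\,2(\varphi(r_i)-|\theta_i|/\lambda)_+\}.$$
Define $h_0(x)$ by the same formula with $\varphi$ replaced by $1$. Then $h\le h_0$, with equality unless some $y_i$ lies in the patch.

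The function $h$ describes a wall along each equator, perforated at the patch. The next lemma creates these walls. It stretches by about $T$ across the chain, but only by $\mathrm{poly}$ along it.

**Lemma 6.** *There are $\ell_0,\ell\in[4,\mathrm{poly}]$ and a volume-preserving homeomorphism*
$$W:[0,\ell_0]\times\mathcal Z\to D=\{(s,z):h(z)\le s\le\ell\}$$
*that maps the two ends onto $D\cap\{s=0\}$ and $D\cap\{s=\ell\}$. It is poly-Lipschitz in its first variable and $T\cdot\mathrm{poly}$-Lipschitz in its second. Its inverse is poly-Lipschitz.*

We can therefore place $2T$ copies in series without multiplying the two stretches. Let
$$U=\{w\in\mathbb C:|w|\le1\}\cup\{w:|\operatorname{Im}w|\le|\operatorname{Re}w|\le2\},\qquad \mathcal U=\bigcup_{t=0}^{T-1}(U+4t).$$

**Lemma 7.** *There are poly-Lipschitz functions $\vartheta$ and $\mu$ on $U+4\mathbb Z$, invariant under $w\mapsto-w$ and $w\mapsto w+4$, with the following properties.*

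1. *$0\le\vartheta\le1$, and $\vartheta=1$ exactly on the discs $|w-4t|\le1$.*
2. *$1/\mathrm{poly}\le\mu\le\mathrm{poly}$, and $\mu$ is constant on the discs.*
3. *The set $X=\{(w,x,y)\in\mathcal U\times\mathcal Z:\vartheta(w)\ge h(x,y)\}$ is the image of $[0,1]^2\times\mathcal Z$ under a $T\cdot\mathrm{poly}$-Lipschitz bijection $G_0$ with poly-Lipschitz inverse.*
4. *$G_0$ takes volume to a multiple of the measure with density $\mu(w)$. It maps $[t/T,(t+1)/T]\times[0,1]\times\mathcal Z$ onto the part of $X$ over $U+4t$.*

We also write $\mu$ for this measure. The part of $X$ over $U+4t$ is *room* $t$. The part strictly between discs $t$ and $t+1$ is a *gap*, whose *parity* is $t\bmod2$. Each room thus has one gap of each parity.

Points of a gap with $\vartheta(w)\ge h_0(x)$ form the *wires*. On them, $|\theta_i|>\lambda/2$ for all $i$. The rest of the gap is its *filling*. On the filling, some $y_i$ lies in the patch.

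### 3.2 A Random Embedding

Let $\Gamma=\mathbb F_2^{2b}$, with bits indexed by $0,\dots,m$. We call its elements *words*. For every $t\in\mathbb Z$, draw the following tables, with all entries independent.

- *Round tables* $\mathsf F_{t,1},\dots,\mathsf F_{t,4}:\mathbb F_2^b\to\mathbb F_2^b$, with uniform entries.
- *Names* $\mathsf N_t:\mathbb F_2^m\to\{\pm1\}^{6b}$, with uniform entries.
- *Keys* $\mathsf A_{t,0},\mathsf A_{t,1}$, defined on $\mathbb F_2^m$. Each entry consists of $J$ independent skew-symmetric matrices of norm at most $\pi$, whose exponentials are Haar distributed on $SO(j)$. The number $J$ is chosen below.

Names and keys ignore bit $0$ of a word. With probability $1-o(1)$, all names of rooms $-1,\dots,T$ are distinct. Fix an even smooth cutoff $\chi$ at scale $\lambda$, equal to $0$ on $[-\lambda/8,\lambda/8]$ and to $1$ outside $(-\lambda/4,\lambda/4)$.

**Scrambling.** Near room $t$, put $x_0=(-1)^t(w-4t)$. The word of $(x_0,\dots,x_m)$ records which of $\operatorname{Re}x_0,\operatorname{Re}x_{1,1},\dots,\operatorname{Re}x_{m,1}$ are negative. In a gap, bit $0$ equals the parity of the gap, from whichever side it is computed.

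Split the $2b$ variables into two halves. Define $\Phi_t$ by four rounds, which modify the first, second, first and second half. Round $i$ evaluates $\mathsf F_{t,i}$ at the bits of the other half, obtaining $f\in\{0,1\}^b$. It then multiplies the $l$-th variable of the modified half by $\exp(\sqrt{-1}\,\pi\kappa f_l)$, where $\kappa$ is the product of $\chi$ over the $b$ real parts that define those bits.

The map $\Phi_t$ is smooth and volume-preserving, keeps $|x_0|$ fixed, and is tame on $\{|x_0|\le4\}$. On the wires every cutoff equals $1$. There $\Phi_t$ only changes signs, and it acts on words by a four-round Feistel permutation $\pi_t$ (Luby and Rackoff, 1988):
$$\pi_t(z_0,z_1)=(z_4,z_5),\qquad z_{i+1}=z_{i-1}+\mathsf F_{t,i}(z_i).\tag{1}$$
We call $(x_0^{(t)},x^{(t)})=\Phi_t(x_0,x)$ the *visible coordinates* of room $t$.

**Names and keys.** There are $J\le\mathrm{poly}$ vectors $\xi_a\in\mathbb S$ such that, for every $x\in\mathbb S^m$,
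$$\text{some index } a\text{ has }|\langle x_i,\xi_a\rangle|\ge\lambda/2\text{ for all }i.\tag{2}$$
Here the inner product is real. To obtain them, choose the vectors at random. A slab of half-width $\lambda$ has measure $O(\lambda\sqrt m)<1/(2m)$. Hoeffding's inequality and a $\lambda/2$-net show that, for suitable $J$, every point of $\mathbb S$ violates the inequality for fewer than $J/m$ indices.

Let $\chi_a(x)=\prod_i\chi(\langle x_i,\xi_a\rangle)$, and let $\gamma^a(x)\in\mathbb F_2^m$ record the signs of these inner products. Define
$$R_{t,e}(x;\alpha)=\prod_{a=1}^J\exp\big(\alpha\chi_a(x)\,\mathsf A_{t,e}(\gamma^a(x))_a\big).$$
By (2), $R_{t,e}(x;1)$ contains an independent Haar factor for each fixed $x$.

**The embedding.** Let $\mathcal M=([-2,4T-2]\times[-2,2])\times\mathcal Z$, which contains $X$, and put $d_t=|\operatorname{Re}w-4t|$. Fix three smooth functions:

- $c$ equals $1$ on $[0,2.2]$ and vanishes beyond $2.4$.
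- $\alpha$ equals $1$ on $[1/2,2]$ and is supported in $[1/4,2.1]$.
- $\omega$ is nondecreasing on $[0,4]$, constant on $[0,1]$ and on $[3,4]$, and equal to the identity on $[1.4,2.6]$.

For $p=(w,x,y)\in\mathcal M$, let $R(p)$ be the product over $t$, with even $t$ first, of $R_{t,e}(x^{(t)};\alpha(d_t))$. Here $e$ is the parity of the gap on the side of room $t$ where $w$ lies. At most two factors differ from the identity. Set
$$\psi_t(p)=c(d_t)\Big(x_0^{(t)},\ \big(x_i^{(t)}x_i^{(t)\top}\big)_{i=1}^m,\ \big(\chi_a(x^{(t)})\,\mathsf N_t(\gamma^a(x^{(t)}))\big)_{a=1}^J\Big),$$
$$\Psi(p)=\Big(\omega\big(\operatorname{dist}(\operatorname{Re}w,8\mathbb Z)\big),\ (R(p)y_i)_{i=1}^m,\ \sum_{t\text{ even}}\psi_t(p),\ \sum_{t\text{ odd}}\psi_t(p)\Big).$$
The outer products are real. They disclose each $x_i^{(t)}$ only up to sign.

**Lemma 8.** *The map $\Psi$ and its derivatives of order at most three are bounded by $\mathrm{poly}$. If the names are distinct, then*
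$$\min\{1,|p-p'|\}\le\mathrm{poly}\cdot|\Psi(p)-\Psi(p')|\qquad(p,p'\in\mathcal M).$$

*Proof.* The upper bounds follow from the formulas. Suppose that $\eta=|\Psi(p)-\Psi(p')|$ is below a sufficiently small inverse power of $j$. Choose $t$ with $d_t(p)\le2$. The first coordinate shows that $d_{t'}(p')\le2.1$ for some $t'$ of the same parity, so both cutoffs $c$ equal $1$.

The visible coordinates of the two points therefore agree to within $O(\eta)$ in each factor, up to a sign pattern $o\in\mathbb F_2^m$. Take $a$ from (2) for $x^{(t)}$. The $a$-th name blocks force $\mathsf N_t(\gamma)=\mathsf N_{t'}(\gamma+o)$, where $\gamma=\gamma^a(x^{(t)})$. Hence $t'=t$ and $o=0$. Inverting first $\Phi_t$ and then $R$ gives $|p-p'|\le\mathrm{poly}\cdot\eta$. ∎

We now thicken $\Psi(X)$ in its normal directions, after appending zero coordinates to $\Psi$. Let $\rho$ be a sufficiently small fixed inverse power of $j$, and put
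$$P(q)=\{p\in X:|\Psi(p)-q|<2\rho\}.$$

**Lemma 9.** *Suppose that the names are distinct. For a nonrandom $n'\le\mathrm{poly}$ there is a homeomorphism $G_1$ from $X\times B^{n'}$ onto a full-dimensional Euclidean set $\bar\Sigma$ such that:*

1. *$G_1$ takes $\mu\otimes\mathrm{vol}$ to a nonrandom multiple of volume.*
2. *$G_1$ is poly-Lipschitz, and its inverse is poly-Lipschitz on pairs at distance at most $1/\mathrm{poly}$.*
3. *$|G_1(p,u)-\Psi(p)|<\rho$, and $\bar\Sigma\cap B(q,\rho)$ is determined by the measure $\Psi_*(\mu|_{P(q)})$.*

The proof is in Appendix A.

### 3.3 An Exploration Game

A *port* is a pair $(t,\gamma)\in\mathbb Z\times\Gamma$. Its wire has *source word* $\zeta=\pi_t^{-1}(\gamma)$. The wire crosses the gap of parity $\zeta_0$ to a neighboring room $t'$ and ends at the port $(t',\pi_{t'}(\zeta))$.

The player of our game holds *frames*. A frame is an interval of rooms together with an *offset* $o\in\Gamma$ whose bit $0$ is zero. A frame is either *open* or *closed*, and a closed frame has only one room. The player knows the number and parities of the rooms in each frame, but is not told their indices or the offset. It addresses the port $(t,o+\gamma)$ by the frame, the place of $t$ in the frame, and the *relative word* $\gamma$. Table arguments are addressed in the same way, using the relevant bits of $o$.

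The player starts with one open frame, consisting of rooms $t_0-1,t_0,t_0+1$ and a uniform offset. There are three kinds of move.

**Read.** The player obtains one table entry. Names are readable in all frames, and round tables in open frames. The keys $\mathsf A_{t,e}$ are readable in a frame that contains both rooms of the corresponding gap.

**Cross.** The player selects a port. In an open frame, it also receives the four round entries of that port. If the wire has already been crossed from or to this address, or ends in a room of the same frame, the player knows its other end. Otherwise a new closed frame is created for the arrival room. Its offset is the arrival word with bit $0$ erased, and that bit is announced. The wire becomes a *link* between the two frames.

**Test.** The player selects a parity $e$ and either one room of a frame, or two such rooms of opposite parity. Their keys of parity $e$ must be unreadable. It specifies an event that depends on at most $2J$ of these key entries and has unconditional probability at most $j^4/T$. It learns whether the event holds. If so, the test *succeeds*, and each selected frame is opened and extended by the room across the gap of parity $e$.

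When a closed frame is opened, the player learns, for each link there, the relative source word and the four round entries at that end. After a success, two rules are applied for as long as possible:

- Linked open frames are merged. The player knows the difference of their offsets from the link.
- A closed frame is opened if it is linked to an open frame that contains its room.

The frames and links always form a tree.

**Lemma 10.** *For every player making $N\le T^2/j^5$ moves, with probability $1-o(1)$ all rooms of all frames lie within $T/25$ of $t_0$.*

*Proof.* We sample table entries when they are first used. In the *ideal game*, an entry is reused only when it has the same identifier as an earlier one. Identifiers are assigned as follows.

- Names, keys, and all entries of open frames are identified by frame, room, table and relative argument.
- At an end of a link in a closed frame, the $\mathsf F_4$ entry is identified in the same way.
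- The $\mathsf F_1$ entry at such an end belongs to that end alone if the other frame is closed. Otherwise it is identified by the other frame, the room, and the argument relative to that frame.
- The $\mathsf F_2$ and $\mathsf F_3$ entries at such an end belong to that end alone.

Identifiers are translated when frames are opened or merged. If two entries then receive the same identifier, the ideal game stops. A *clash* occurs when two separately sampled entries have the same actual table and argument. The real and ideal games agree until a clash.

*The hidden variables remain uniform.* By hidden variables we mean the offsets, the source words of links with two closed ends, and the $\mathsf F_1$ and $\mathsf F_4$ entries at closed ends. We claim that, given the player's view in the ideal game, they are independent and uniform, and independent of the names and keys.

Reads and test outcomes do not involve these variables. Consider a new crossing, in the notation of (1). If it leaves a closed frame, fresh entries of $\mathsf F_3,\mathsf F_2,\mathsf F_1$ make $(z_2,z_1,z_0)$ uniform and independent of the past. Equivalently, the source word and the $\mathsf F_1$ entry are fresh uniform variables. At the arrival end, the $\mathsf F_1$ entry is old or freshly drawn. Fresh entries of $\mathsf F_2,\mathsf F_3,\mathsf F_4$ then make $(z_3,z_4,z_5)$ uniform. Equivalently, the new offset, the announced bit and the $\mathsf F_4$ entry are fresh uniform variables.

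Opening reveals some outer entries, together with differences between offsets and source words along edges of the tree. The inner entries are functions of these data. Every closed end that shares a revealed entry is itself opened. One uniform offset remains for each merged frame, and the other hidden variables are unaffected. This proves the claim.

*Clashes are unlikely.* When a new entry is sampled, compare its argument with that of an earlier entry. Condition on the view and on bit $0$ of every hidden source word. This determines the rooms, so we may suppose that the two entries lie in the same table.

If the difference of the arguments involves a hidden variable, it vanishes with probability at most $2^{1-b}$. Otherwise it is a nonzero constant. For names, keys, outer entries and entries of open frames, this follows from the identifiers. At a closed end, the argument of $\mathsf F_2$ is $z_0+\mathsf F_1(z_1)$. Its hidden entry cancels only against another link from the same open frame with the same $z_1$, and that link has a different $z_0$. The argument $z_5+\mathsf F_4(z_4)$ of $\mathsf F_3$ is treated in the same way, using two different ports of one closed frame.

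Thus a clash has probability at most $\mathrm{poly}\cdot N^2\,2^{-b}=o(1)$.

*Few tests succeed.* Fix $k$ moves. Modify the ideal game by declaring tests at these moves successful and all earlier unselected tests unsuccessful. In the modified game, the keys in each selected test are independent of the view and of the keys in earlier selected tests, since those have become readable. All $k$ tested events therefore hold with probability at most $(j^4/T)^k$.

The modified game agrees with the ideal game when the selected moves are its first $k$ successes. Hence
$$\mathbb P(\text{at least }k\text{ successes})\le\binom Nk(j^4/T)^k\le\Big(\frac{eT}{jk}\Big)^k.$$
This is $o(1)$ for $k=\lceil T/500\rceil$.

*The displacement is small.* A success adds at most four to the total number of rooms in open frames. The two subsequent rules do not increase this total. Along a path in the tree, an open frame with $v$ rooms and its two adjacent links changes the room index by at most $v+1\le2v$. With fewer than $k$ successes, these contributions sum to at most $6+8k\le T/50$.

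Every other link on the path has two closed ends. Its direction is determined by the known room parity and bit $0$ of its source word. Given the view, these directions are independent fair signs. By Hoeffding's inequality, their sum exceeds $T/50$ in absolute value on some path from the initial frame with probability at most
$$2(N+1)\exp\big(-T^2/(5000N)\big)=o(1).\qquad∎$$

### 3.4 Simulating the Oracle

A *local query* at a point $q$ asks for the entire set $\bar\Sigma\cap B(q,\rho)$.

**Lemma 11.** *A player can answer a local query using $\mathrm{poly}$ moves. In doing so it extracts at most two strings from $q$. Suppose that the names are distinct, all rooms of its frames lie in $[1,T-2]$, and neither string is an unread name of a room in $[-1,T]$. Then the answer is correct, and it involves only rooms within distance one of a frame.*

*Proof.* By Lemma 9 it suffices to compute $\Psi_*(\mu|_{P(q)})$. In a frame with offset $o$, the player uses coordinates whose signs have been changed by $o$. All formulas of Section 3.2 hold in these coordinates with the relatively addressed tables.

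Let $\hat\omega$ be the first coordinate of $q$. Select the even block if $\hat\omega\le2$ and the odd block otherwise. If $|\hat\omega-2|\le0.15$, select both. On $P(q)$, each selected block has cutoff $c=1$.

From each selected block, estimate the visible coordinates up to signs, choose $a$ by (2), and round the $a$-th name block to a string. If $P(q)$ is nonempty, this string is a name. If it has not been read, answer with the empty set. Otherwise it identifies a frame, a room and the relative signs. The player now knows the relative visible coordinates of all points of $P(q)$, and their rotated $y$ coordinates, to within $\mathrm{poly}\cdot\rho$.

On so small a set, each sign pattern in our formulas is constant wherever its cutoff is nonzero. Only $O(J)$ table entries are therefore relevant. We compute three parts of the measure and restrict each to the ball of radius $2\rho$ about $q$.

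*The disc.* Here $\omega$ and $\mu$ are constant, and only one $\psi_t$ is nonzero. The maps $\Phi_t$ and $y_i\mapsto R(p)y_i$ preserve the domain and its volume. The image measure is thus determined by the names, which the player reads.

*The wires.* At most one wire can meet $P(q)$, and the estimated coordinates identify its port. The player crosses it. On a wire, $\Phi_t$ only changes signs, and the crossing supplies the relative signs at the other end. If $u$ is $x_0^{(t)}$ with its sign chosen so that $\operatorname{Re}u>0$, then the corresponding value in the other room is $4-u$.

The functions $\mu,\vartheta,c,\omega$ depend only on $u$ and the room parity, and $h_0$ is invariant under sign changes. The rotation again preserves $Y^m$. So the image measure is determined by the crossing and the names at its two ends.

*The filling.* Treat each parity $e$ in turn. If the keys of parity $e$ are readable in a selected room, all tables defining that gap are readable, and the player computes this part directly.

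Otherwise, let $\hat R$ be the value of $R$ for this gap at the estimated coordinates, regarded as a function of the keys. With one selected room, use exponent $1$. With two, use exponents $\alpha(\hat\omega)$ and $\alpha(4-\hat\omega)$, one of which equals $1$. In both cases $\hat R$ is Haar distributed. It differs from $R(p)$ by at most $\mathrm{poly}\cdot\rho$ for every $p\in P(q)$ in this gap.

Let $\hat y_i$ be the rotated coordinates read from $q$. Test whether some $\hat R^{-1}\hat y_i$ lies within $j^{-2}$ of the patch. This neighborhood is a ball of radius $(1+2/j)/j$ whose center has norm at least $1-3/j$. Its radial projection covers at most a fraction
$$\big((1+O(1/j))/j\big)^{j-1}=O(j/T)$$
of the sphere. The event has probability $O(mj/T)\le j^4/T$, so the test is allowed.

If the test fails, $P(q)$ contains no filling of this gap. If it succeeds, the gap becomes readable and the player computes the filling directly. ∎

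### 3.5 Completing the Argument

*Proof of Theorem 3.* Let $\bar G=G_1\circ(G_0\times\mathrm{id})$. It maps $[0,1]^2\times\mathcal Z\times B^{n'}$ onto $\bar\Sigma$ with constant Jacobian, and it is $T\cdot\mathrm{poly}$-Lipschitz. Its inverse is poly-Lipschitz on nearby pairs by Lemmas 7 and 9. The same holds for all other pairs, because the source has diameter $\mathrm{poly}$.

*The space.* Remove from each source sphere an independent uniformly placed cap of angular radius $\pi/4$. Let $\Sigma'\subset\bar\Sigma$ be the image of what remains. For $A\in[1,T]$, let $\Sigma$ be
$$\Sigma'\times(B^{m-1})^m\times AB^k,$$
rescaled to volume one. The scale factor is nonrandom. We take $k$ large enough for Lemma 5 and for $k\ge j^2(n-k)$. Then $n\le\mathrm{poly}$.

Before rescaling, Lemma 5 gives a map from $B^n$ onto this set with constant Jacobian, Lipschitz constant $T\cdot\mathrm{poly}$, and poly-Lipschitz inverse. For $A=1$ the image has diameter $\mathrm{poly}$, so the $n$-th root of the Jacobian lies between $1/\mathrm{poly}$ and $\mathrm{poly}$. In general this root is multiplied by $A^{k/n}\in[A/2,A]$. Assumption 2 therefore holds with constants $j^{c_0}T/A$ and $j^{c_0}A$, for an absolute constant $c_0$.

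Given $L_\Sigma$ and $L_\Omega$, take the largest $j$ with $Tj^{2c_0}\le K$, and let $A=\min\{T,L_\Omega/j^{c_0}\}$. Then $j\le\log K$ and $T\ge K/\mathrm{poly}$. For $C\ge c_0$ we have $A\ge1$, and the two constants are at most $L_\Sigma$ and $L_\Omega$.

All rooms have equal volume. Let $\sigma_0$ be uniform on the rooms with $T/5\le t\le2T/5$, and let $\mathcal G$ consist of those with $t\ge T/2$. This proves part 1.

*The algorithm.* First run the algorithm with $\bar\Sigma$ in place of $\Sigma'$. The other factors are known to it, and $\bar\Sigma$ lies in a known ball of radius $\mathrm{poly}$. A chord query can thus be answered by $\mathrm{poly}$ local queries that cover the projection of its line within that ball. We also make local queries at the starting point and the output.

The player generates the starting point in its initial frame, with $t_0$ uniform among the starting rooms. This has the correct law because $X$ and $\mu$ are invariant under sign changes of $x_1,\dots,x_m$. For large $C$, the entire simulation uses $N\le T^2/j^5$ moves.

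The simulation sees names only through Read moves. Hence it extracts an unread name with probability at most $2N(T+2)2^{m-6b}=o(1)$. By Lemmas 10 and 11, with probability $1-o(1)$ all answers are correct and none involves a room of $\mathcal G$.

This run is independent of the removed caps. The sphere coordinates of the preimage of any one local answer vary by at most $\mathrm{poly}\cdot\rho\le1/10$, by Lemmas 7 and 8. That answer meets $\bar\Sigma\setminus\Sigma'$ with probability at most $m(\sqrt3/2)^m$. A union bound shows that the runs on $\bar\Sigma$ and $\Sigma'$ can be coupled to agree with probability $1-o(1)$. Finally, conditioning on distinct names changes probabilities by $o(1)$. This proves part 2. ∎

## 4 Planning

Theorem 3 controls every point that the algorithm visits, so it also applies to planners.

**Corollary 12.** *Under the hypotheses of Theorem 3, consider its random instance with a starting point drawn from $\sigma_0$. A planner that makes at most $K^2/\log^CK$ chord queries and tests of membership in $\mathcal G$ finds a path to $\mathcal G$ with probability at most $0.1$. Lazy Hit-and-Run finds one with probability at least $1/3$ in $O(K^2\log^{3C}K)$ steps.*

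*Proof.* Replace each goal test by a chord query at the same point and answer it negatively. Let the output be the last point of the path. By Theorem 3, with probability at least $0.9$ these answers are correct and the path does not end in $\mathcal G$. The second claim is Proposition 4 with $M=6$ and $\epsilon=1/20$. ∎

One chord query decides whether a segment lies in $\Sigma$. The corollary therefore covers random trees and roadmaps that draw their candidate points from a bounding box, walks with momentum, and their hybrids with Hit-and-Run. It does not cover planners that are given additional uniform samples of $\Sigma$ for free.

## 5 Conclusions and Future Work

A measure-preserving bilipschitz map from the ball guarantees that a random walk explores the space in time quadratic in the distortion. We have shown that, with a chord oracle and up to polynomial factors in the dimension, no algorithm can do better from a warm start at constant accuracy.

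Our examples have dimension polylogarithmic in $K$ and non-smooth boundaries. We do not know the optimal exponent of $K$ in a fixed dimension such as three. The best joint dependence on $n$ and $K$ also remains open.

## A Proofs

### Proof of Proposition 4

We use two results of Lovász and Simonovits (1993).

- If a convex body of diameter $D$ is partitioned into $S_1,S_2,S_3$, then $\mathrm{vol}(S_3)\ge(2\operatorname{dist}(S_1,S_2)/D)\min_{i\le2}\mathrm{vol}(S_i)$.
- Suppose that a lazy chain has flow at least $\phi\cdot(\sigma(S)-s)$ out of every $S$ with $s<\sigma(S)\le1/2$. Then, from an $M$-warm start, $d_{tv}(\sigma_t,\sigma)\le Ms+M(1-\phi^2/2)^t$.

Let $\Omega=B(0,r)$, $s=\epsilon/(2M)$, and $\delta=sr/(2nL_\Omega)$. The set $\Sigma^\circ=g((1-s/(2n))\Omega)$ has volume at least $1-s/2$. Since $\partial\Sigma=g(\partial\Omega)$, we have $B(u,\delta)\subset\Sigma$ for all $u\in\Sigma^\circ$.

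Consider the walk that proposes a uniform point of $B(u,\delta)$ and accepts if the segment to it lies in $\Sigma$. We compare flows chord by chord, in the spirit of Rudolf and Ullrich (2018). Suppose a chord meets $S$ and its complement in lengths $l_1$ and $l_2$. It contributes at most $\min(l_1,l_2)$ to the flow of this walk, and $l_1l_2/(l_1+l_2)$ to the flow of Hit-and-Run. So Hit-and-Run has at least half as much flow.

Let $v=\sigma(S)\in(s,1/2]$. Let $S_1\subset S\cap\Sigma^\circ$ and $S_2\subset\Sigma^\circ\setminus S$ consist of the points from which the auxiliary walk changes sides with probability less than $1/8$. Let $S_3$ be the rest of $\Sigma^\circ$. The flow is at least $\mathrm{vol}(S_3)/16$.

Uniform distributions on $B(u,\delta)$ and $B(u',\delta)$ have total variation distance at most $\sqrt n\,|u-u'|/\delta$. Hence $\operatorname{dist}(S_1,S_2)\ge3\delta/(4\sqrt n)$. Either $\mathrm{vol}(S_3)\ge v/4$, or both $S_1$ and $S_2$ have volume at least $v/4$. In the second case, isoperimetry for their preimages gives $\mathrm{vol}(S_3)\ge c_1vs/(n^{3/2}K)$ for an absolute $c_1>0$. We may thus take $\phi$ of order $s/(n^{3/2}K)$, which gives the claim. ∎

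### Proof of Lemma 5

*Two blocks.* Let $k\ge l\ge2$ and $d=k+l$. Let $E\subset\mathbb R^k\times\mathbb R^l$ be $B^d$, or $B^k\times B^l$, or, when $l=k-1$,
$$E_*=\{(v,y):|v|\le3\pi/4,\ |y|\le\sin|v|/|v|\}.$$
Its gauge is a fixed Lipschitz function $\|(|v|,|y|)\|$ comparable to the Euclidean norm. For a uniform point of $E$, the gauge, the two directions, and $t=\log(|v|/|y|)$ are independent. Only the law of $t$ depends on $E$. Its density is
$$p(t)\propto e^{kt}\,\|(e^t,1)\|^{-d}.$$

Each $E$ is convex in the coordinates $(\log|v|,\log|y|)$. For $E_*$ this follows from Euler's product for the sine. Thus $\log p$ is concave and $d$-Lipschitz. Also $p(t)=e^{O(d)}\min(e^{kt},e^{-lt})$, so $\sup p$ is at least of order $1/d$. If $P$ is the distribution function, then $p\circ P^{-1}$ is concave, and we obtain
$$c_2/d\le \frac{p}{\min(P,1-P)}\le d$$
for an absolute $c_2>0$.

Map $E$ to $B^d$ by keeping the gauge and the directions and rearranging $t$ monotonically to $t'$. This map has constant Jacobian and the form $(v,y)\mapsto(\alpha v,\beta y)$, where $\alpha,\beta$ depend only on $t$. The last display gives $dt'/dt=d^{\pm O(1)}$. The induced map of the polar angle $\arctan e^t$ has derivative $(dt'/dt)\cosh t/\cosh t'$. So the map is $d^{O(1)}$-bilipschitz as soon as $\alpha,\beta=d^{\pm O(1)}$.

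For $E_*$, the estimate of $p$ gives $t'=t+O(1)$, which suffices.

For the product, let $0<q\le1$. In the ball, the beta distribution shows that the probability of $|v|\le q\,|(v,y)|$ lies between $q^k$ and $d^{l/2}q^k$. In the product, the probability of $|v|\le q|y|$ is $(l/d)q^k$. Hence $d^{-l}\le\alpha^k\le1$ when $|v|\le|y|$. Monotonicity extends this to $|v|>|y|$. The same calculation for the second block gives
$$d^{-l}\le\alpha^k,\ \beta^l\le1.\tag{3}$$

*Many blocks.* Consider $B^k\times\prod_iB^{l_i}$ with $l_i\ge2$ and $k\ge(\sum_il_i)^2$. Absorb the factors into the first one at a time. By (3), the product of all the multipliers $\alpha$ is bounded below by an absolute constant. Thus the composite multiplies each block by a scalar between $k^{-O(1)}$ and $1$.

The two norms entering a step are the maximum of the earlier input norms and the next input norm. The two norms leaving it are proportional to the corresponding norms of the final output. Each multiplier is therefore a function directly of the input, and also directly of the output. In either set of variables, the two-block Lipschitz bounds show that the gradient of its logarithm, times the norm of any block it scales, is $k^{O(1)}$. Summing over the steps shows that the composite is $k^{O(1)}$-bilipschitz.

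*Capped spheres.* Take $E_*\subset\mathbb R^m\times\mathbb R^{m-1}$, and let $\exp$ be the exponential map of $\mathbb S$ at the point opposite the cap. Then
$$(v,y)\mapsto\big(\exp v,\ y\,|v|/\sin|v|\big)$$
is a tame volume-preserving map from $E_*$ onto $\mathbb S_i\times B^{m-1}$. So each such pair of factors can be replaced by a ball. The square can be replaced by a disc, using the concentric map in the proof of Lemma 7. The result for many blocks finishes the proof. ∎

### Proof of Lemma 6

All maps below keep the longitudes of the $x_i$ and the directions of the $y_i-y_*$. Under the uniform measure, the coordinates $\theta_i$ and $r_i$ are independent, with densities proportional to $\cos^{m-1}\theta$ and $r^{j-1}$.

*Step 1: cutting notches.* Let $B(r)=\lambda\varphi(r)(1+j^{-3}r)$. It is a tame increasing map from $[1/j,1]$ onto $[0,B(1)]$, and $B(1)\le2\lambda$. For $u\ge0$ put $Q(u)=B^{-1}(\min\{u,B(1)\})\in[1/j,1]$.

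Let $\beta\ge0$ be a poly-Lipschitz bump of integral one and height $O(j^3)$, supported in $[j^{-3},2j^{-3}]$. For $\tau\ge0$, let $\Lambda_\tau$ be the odd function with
$$\Lambda_\tau'(\theta)=Q(\tau+|\theta|)^j+c_\tau\beta(|\theta|),\qquad c_\tau=\int_0^\infty\big(1-Q(\tau+u)^j\big)\,du\le2\lambda.$$
It is the identity for $|\theta|\ge2j^{-3}$, and everywhere when $\tau\ge2\lambda$. For $\theta\ge0$,
$$\partial_\tau\Lambda_\tau(\theta)=Q(\tau+\theta)^j-Q(\tau)^j-\big(1-Q(\tau)^j\big)\int_0^\theta\beta.$$
Since $Q(\tau+\theta)=1$ for $\theta\ge j^{-3}$, it follows that
$$1/T\le\Lambda_\tau'\le2,\qquad|\partial_\tau\Lambda_\tau|\le\Lambda_\tau'.\tag{4}$$
Thus $\Lambda_\tau^{-1}$ is $T$-Lipschitz in its argument but only $1$-Lipschitz in $\tau$.

Let $\eta$ be a fixed even smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. In each factor $\mathbb S\times Y$, put
$$\tilde\theta=\theta\big(1+j^{-3}r\,\eta(\theta/\lambda)\eta(\tau)\big),$$
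which is a tame change of coordinates. Then send
$$(\theta,y)\mapsto\Big(\Lambda_\tau(\tilde\theta),\ y_*+\frac{y-y_*}{Q(\tau+|\tilde\theta|)}\Big).$$
This maps $\{r\le Q(\tau+|\tilde\theta|)\}$ bijectively onto $\mathbb S\times Y$. The conditions for all $m$ factors together read $\tau\ge H(z)$, where
$$H(z)=\max_i\,(1+j^{-3}r_i)\big(\lambda\varphi(r_i)-|\theta_i|\big)_+.$$

We obtain a poly-Lipschitz bijection from $\{H(z)\le\tau\le\ell_0\}$ to $[0,\ell_0]\times\mathcal Z$. By (4), its inverse has the two Lipschitz bounds required of $W$.

In its Jacobian the powers of $Q$ cancel, and each factor contributes
$$\frac{\partial\tilde\theta}{\partial\theta}\,\big(1+c_\tau\beta(|\tilde\theta|)\big)\Big(\frac{\cos\Lambda_\tau(\tilde\theta)}{\cos\theta}\Big)^{m-1}=1+O(j^{-3}).$$
So the inverse takes volume to a poly-Lipschitz density $f\in[1/2,2]$. This density depends only on $\tau$ and the $\theta_i,r_i$, and it equals $1$ for $\tau\ge2$. None of these bounds depends on $\ell_0$. All remaining maps will be tame.

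*Step 2: shaping the walls.* The functions $H$ and $h$ have the same zero set. Put
$$\nu(z)=\int_{H(z)}^2f(\tau,z)\,d\tau-2+h(z).$$
Let $\beta_1\ge0$ have integral one and support in $[2,\ell_0-1]$, with height and Lipschitz constant $O(1/\ell_0)$. For each $z$, the measure $f\,d\tau$ on $[H(z),\ell_0]$ has the same mass as $(1+\nu(z)\beta_1(s))\,ds$ on $[h(z),\ell_0]$.

Rearrange the first monotonically to the second. This map is tame, because both densities lie in $[1/2,2]$ and the densities and endpoints are poly-Lipschitz. It takes the face $\tau=0$ onto the face $s=0$.

*Step 3: making the density uniform.* The perturbation $\nu\beta_1$ has supremum and Lipschitz constant at most $\varepsilon=\mathrm{poly}/\ell_0$. For each $s$, apply the triangular rearrangement of Knothe (1957) in the $2m$ coordinates $\theta_i,r_i$, taking the normalized density to the uniform measure on $\mathcal Z$. We check that it is tame.

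Let $u$ be one of these coordinates, with density $p$ and distribution function $P$ under the uniform measure. The rearrangement adds a quantity $\Delta$ to $\log(P/(1-P))$. Here $\Delta$ is the logarithm of the ratio of two averages of $1+\nu\beta_1$, taken below and above $u$ with the earlier coordinates fixed.

Thus $\Delta=O(\varepsilon)$, and $\Delta$ is $O(\varepsilon)$-Lipschitz in $s$ and the earlier coordinates. It is $O(m\varepsilon)$-Lipschitz in $u$, because $p/P$ and $p/(1-P)$ are at most $m$ divided by the distance to the corresponding endpoint.

Adding $\Delta$ is the same as following the vector field $V=P(1-P)/p$ for time $\Delta$. This field vanishes at the endpoints, and log-concavity of $p$ gives $|V'|\le2$. If $\ell_0$ is a large enough power of $j$, the rearrangement therefore differs from the identity by a map with Lipschitz constant at most $1/2$. Distances to the endpoints change by factors $e^{O(\varepsilon)}$, so its lift to $\mathcal Z$ is tame, jointly with $s$. It is the identity wherever $\beta_1=0$.

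The resulting density depends only on $s$ and equals $1$ for $s\le2$. Replacing $s$ by the integral of this density makes it uniform and defines $\ell$. ∎

### Proof of Lemma 7

Extend $W$ by reflections to $[0,2T\ell_0]\times\mathcal Z$. Its image is the subset of $[0,2T\ell]\times\mathcal Z$ on which $s\ge h(z)$, where $s$ now denotes the distance to $2\ell\mathbb Z$.

The inverse remains poly-Lipschitz across the walls. Indeed, by increasing the $|\theta_i|$, any $z$ can be moved to the zero set of $h$ over a distance at most $\sqrt m\,\lambda h(z)$. Hence two points on opposite sides of a wall are both within $\mathrm{poly}$ times their distance of a point on the common face. Rescaling the source interval to $[0,1]$ gives Lipschitz constant $T\cdot\mathrm{poly}$ in every direction.

Add a coordinate $v\in[-1,1]$. It remains to map the rectangle of each room onto a translate of $U$. Choose a tame decreasing function $\zeta:[0,\ell]\to[0,2]$ with poly-Lipschitz derivative, affine on $[1,\ell]$ and satisfying $\zeta(1)=1$. Put $u=-\zeta(s)$ on the left half of the room and $u=\zeta(s)$ on the right half.

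On $[-1,1]^2$ use the concentric map (Shirley and Chiu, 1997). It is
$$(u,v)\mapsto u\exp\big(\sqrt{-1}\,\pi v/(4u)\big)\qquad(|v|\le u),$$
extended by quarter turns, and its Jacobian is $\pi/4$. For $1\le u\le2$, send $(u,v)$ to the point with argument $\pi v/4$ and squared modulus
$$2u-1+(u-1)^2\big(4\sec^2(\pi v/4)-3\big).$$
Extend the map to negative $u$ by making it odd.

This is a fixed bilipschitz map onto $U$. On $1\le u\le2$ its Jacobian is
$$\frac\pi4\Big(1+(u-1)\big(4\sec^2(\pi v/4)-3\big)\Big).$$
The maps and their Jacobians agree at $|u|=1$ and between consecutive rooms. Take $\vartheta=\min(1,s)$, and let $\mu$ be the reciprocal of the Jacobian of the whole planar map, including $\zeta$. All four properties follow. ∎

### Proof of Lemma 9

The manifold $\mathcal M$ has codimension $m$ in its ambient space $\mathbb R^{n_1}$, with unit normals $x_1,\dots,x_m$. Suppose that $\Psi$ takes values in $\mathbb R^{n_2}$, and append $n_1$ zero coordinates. The normal space becomes $\nu_p=\nu_p^0\oplus\mathbb R^{n_1}$, where $\nu_p^0$ is the original one. Its dimension is $n'=n_2+m\ge\dim\mathcal M$.

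Write $u^{\rm tan}$ for the part of $u$ tangent to $\mathcal M$ at $p$. The map
$$(v,u)\mapsto\big(v+D\Psi(p)u^{\rm tan},\ (\langle u,x_i\rangle)_{i\le m}\big)$$
is an isomorphism $\nu_p\to\mathbb R^{n'}$. By Lemma 8, it and its inverse have norm at most $\mathrm{poly}$, and it is poly-Lipschitz in $p$. Its polar factor is therefore an isometry $O_p$ that is poly-Lipschitz in $p$.

For a unit normal $v$ at $p$, Lemma 8 and Taylor's formula give
$$|\langle v,\Psi(p')-\Psi(p)\rangle|\le\mathrm{poly}\cdot|\Psi(p')-\Psi(p)|^2.$$
So for normals $v\in\nu_p$ and $v'\in\nu_{p'}$ of length at most $\rho$,
$$|\Psi(p)+v-\Psi(p')-v'|\ge\tfrac12|\Psi(p)-\Psi(p')|.$$
Thus $(p,v)\mapsto\Psi(p)+v$ is injective, and its inverse is poly-Lipschitz on nearby pairs. Its Jacobian is
$$\mathcal J(p,v)=\operatorname{Jac}\Psi(p)\,\det(I-\mathrm{II}_{p,v}),$$
where $\mathrm{II}$ is the second fundamental form of the image.

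Define
$$\Theta_p(v)=v\,\Big(\frac1{\mu(p)}\int_0^1n'\,t^{n'-1}\mathcal J(p,tv)\,dt\Big)^{1/n'}.$$
Since $n'\ge\dim\mathcal M$, the scalar factor lies between $1/\mathrm{poly}$ and $\mathrm{poly}$. Its logarithm is poly-Lipschitz. For small $\rho$, the map $\Theta_p$ is consequently tame on $\{|v|\le\rho\}$, jointly with $p$. Integration in polar coordinates shows that it takes $\mathcal J(p,v)\,dv$ to $\mu(p)$ times volume.

For a sufficiently small nonrandom $\rho_1=1/\mathrm{poly}$, set
$$G_1(p,u)=\Psi(p)+\Theta_p^{-1}(\rho_1O_p^{-1}u).$$
This gives properties 1 and 2, and $|G_1(p,u)-\Psi(p)|<\rho$.

The fiber over $p$ is $\{v:|\Theta_p(v)|\le\rho_1\}$, which does not involve $O_p$. It depends only on the normal space, the second fundamental form, and $\mu/\operatorname{Jac}\Psi$, which is the density of $\Psi_*\mu$ with respect to surface measure. Since $X$ is the closure of its interior in $\mathcal M$, all three are determined by $\Psi_*\mu$ near $\Psi(p)$. Only fibers over $P(q)$ meet $B(q,\rho)$, and property 3 follows. ∎
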